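# Private Information Retrieval for Graph-based Replication Approaches Rate 2/N at Large Girth, with Unit Subpacketization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private information retrieval (PIR) when the $N$ servers are the vertices of a simple graph and the files are its edges. On regular graphs no scheme exceeds rate $2/N$, while the best known guarantee at large degree is about $4/(3N)$. We show that cycles decide whether $2/N$ can be approached. Every graph of girth at least $g$ has a unit-subpacketization scheme of rate at least $\frac2N\big(1-\frac{1+o(1)}{g}\big)$ as $g\to\infty$, uniformly in the degrees. On every vertex-transitive graph of girth $g$, a converse valid at any subpacketization matches both terms. For fixed $d\ge3$, the capacity of a random $d$-regular graph is $\frac2N\big(1-\frac{1+o(1)}{\log_{d-1}N}\big)$ with high probability. A sequence of regular graphs of degree at least two has capacity $(2-o(1))/N$ if and only if the largest number of vertex-disjoint cycles is $o(N)$. We also achieve rate $\sqrt2/N$ on every triangle-free graph, which improves the best known rate for large balanced complete bipartite graphs.

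## I. Introduction

In private information retrieval [1], [2], a client downloads one of several files from $N$ servers, and no single server may learn which file it wants. The *rate* of a scheme is the file size divided by the expected download. The *capacity* $\mathsf C$ is the supremum of the achievable rates. The number $L$ of parts into which a scheme cuts each file is its *subpacketization*, and $L=1$ is the least possible.

In graph-based replication [3], the servers are the vertices of a graph $G$, and each edge is a file held by its two endpoints. Shanbhag and Krishnan [4] gave a scheme with $L=1$ and expected download at most $N-\alpha(G)/2$, where $\alpha(G)$ is the independence number. The saving comes from *null queries* [5], which a server does not answer. They suggested that null queries might reach capacity with $L=1$ on special classes of graphs.

We ask how far this saving can be pushed. The natural test case is a regular graph, where all servers store the same number of files. There $\mathsf C(G)\le 2/N$ [6], so a scheme can save at most $N/2$ out of $N$. The guarantee of [4] saves at most $N/4$, and almost nothing when $\alpha(G)$ is small. We show that nearly all of $N/2$ can be saved with $L=1$ whenever $G$ has few disjoint cycles. Otherwise no subpacketization allows it. Table I compares our bounds with earlier ones, and the contributions are organized as follows.

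- Section II gives the model. In Section III we achieve rate $\sqrt2/N$ with $L=1$ on every triangle-free graph.
- Section IV contains the main scheme. On any graph of girth at least $g$, it has $L=1$ and download at most $\frac N2\big(1+\frac{1+o(1)}g\big)$.
- Section V proves converses for all schemes, including nonlinear ones and those with large $L$. The main scheme is optimal to second order on vertex-transitive graphs of growing girth.
- Section VI characterizes the regular graphs of degree at least two whose capacity is $(2-o(1))/N$. It also gives the capacity of random regular graphs of fixed degree $d\ge3$ to second order. Section VII lists open questions.

*Notation:* The girth of a graph is the length of its shortest cycle, and is infinite for a forest. We write $\nu_{\rm c}(G)$ for the largest number of vertex-disjoint cycles. The fractional feedback vertex number $\tau^*(G)$ is the least total of nonnegative vertex weights that give every cycle weight at least $1$. Clearly $\nu_{\rm c}\le\tau^*$.

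The set of edges at a vertex $w$ is $E_w$. We regard $\mathbb F_2^{E_w}$ as a subspace of $\mathbb F_2^E$, and denote its all-zeros and all-ones vectors by $\overline0$ and $\overline1$. The unit vector of an edge $e$ is $\mathbf 1_e$, and $\mathbb I(\cdot)$ is an indicator. We write $B_p$ for the law of a vector in $\mathbb F_2^{E_w}$ with independent Bernoulli($p$) entries. In particular, $B_0$ and $B_1$ are the point masses at $\overline0$ and $\overline1$. Inequalities between measures are pointwise.

**Table I.** Bounds on $N\cdot\mathsf C(G)$. The earlier rates shown are guarantees that do not depend on the degree. At small degree the scheme of [4] can do somewhat better, for example $16/11$ on bipartite cubic graphs.

| Graphs | Earlier rate | Rate here ($L=1$) | Upper bound (any $L$) |
|---|---|---|---|
| $K_{N/2,N/2}$ | $4/3$ [4] | $\sqrt2$ | $\approx1.5415$ [7] |
| Regular, girth $\ge g$ | $4/3-o(1)$ [7] | $2-\frac{2+o(1)}g$ | $2$ [6] |
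| Vertex-transitive, girth $g$ | $4/3-o(1)$ [7] | $2-\frac{2+o(1)}g$ | $2-\frac2{g+1}$ (Theorem 3) |
| Random $d$-regular, fixed $d\ge3$ | $4/3-o(1)$ [7] | $2-\frac{2+o(1)}{\log_{d-1}N}$ | $2-\frac{2-o(1)}{\log_{d-1}N}$ (Theorem 5) |

## II. System Model and Relevant Literature

### A. System model

Let $G=(V,E)$ be a simple graph with $|V|=N$. The files $W_e$, $e\in E$, are independent and uniform on $\mathbb F_2^L$. Server $w$ stores the files indexed by $E_w$.

The desired index $\theta$ is uniform on $E$. The client sends random queries $Q_w$, and $(\theta,Q_V)$ is independent of the files. The answer $A_w$ is a function of $Q_w$ and the files at $w$. *Correctness* requires $H(W_\theta\mid\theta,Q_V,A_V)=0$. *Privacy* requires $I(\theta;Q_w,A_w)=0$ for each $w$, which holds exactly when the law of $Q_w$ does not depend on $\theta$.

The normalized download of a scheme is $\frac1L\sum_wH(A_w\mid Q_w)$, and the rate is its reciprocal. Let $D(G)=1/\mathsf C(G)$ be the infimum of the normalized download over all schemes. Let $D_1(G)\ge D(G)$ be the infimum over schemes with $L=1$. In constructions we bound $H(A_w\mid Q_w)$ by the expected number of bits that $w$ returns.

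### B. Summary of relevant literature

Rate $1/N$ is achievable on every graph with one-bit answers [3]. After improvements in [6], [8], Ge, Wang, Xu and Zhang [7] obtained $(4/3-o(1))/N$. They also proved upper bounds that are asymptotically $1.3922/N$ for the complete graph $K_N$ and $1.5415/N$ for $K_{N/2,N/2}$. The scheme of [4] achieves $4/(3N)$ on bipartite graphs, and the recent paper [11] lists it as the best known for balanced ones.

Sadeh, Gu and Tamo [6] proved $\mathsf C(G)\le\Delta/|E|$ for maximum degree $\Delta$, which is $2/N$ for regular graphs. Paths have capacity $2/N$ [8]. Cycles have capacity $2/(N+1)$ [9], attained with $L=1$ [10]. These two results are the closest to ours. To our knowledge, no family of regular graphs of degree at least three was known to approach $2/N$. Later work has studied weaker privacy requirements [11], [12] and quantum answers on forests [13].

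## III. A PIR Scheme of Rate $\sqrt2/N$ for Triangle-Free Graphs

**Theorem 1.** *Every triangle-free graph has a PIR scheme with $L=1$, answers of at most one bit, and rate at least $\sqrt2/N$.*

The scheme rests on two observations.

- Give each vertex a random bit, and use the product of the two endpoint bits as the coefficient of a file. Every file then cancels in the sum of the answers, and a server whose bit is $0$ stays silent.
- No server is adjacent to both endpoints of $\theta$. The client can therefore correlate their two bits without being noticed, and include $W_\theta$ at exactly one endpoint.

*Remark (Comparison with prior work).* On a bipartite graph, the scheme of [4] uses fair bits on one side and, in effect, the constant bit $1$ on the other. We replace the biases $(1/2,1)$ by $(1/\sqrt2,1/\sqrt2)$. Since $\sqrt2>1.3922$, for large $N$ every triangle-free graph has larger capacity than $K_N$.

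**Example 1.** Take $K_{4,4}$ and $\theta=\{u,v\}$. A fair coin selects one endpoint, say $u$. The client sets $X_u=1$, and sets $X_v=1$ with probability $\sqrt2-1$. The other six bits $X_w$ are independent Bernoulli($1/\sqrt2$).

The file $W_\theta$ has coefficient $1$ at $u$ and $0$ at $v$. Any other file $W_{\{w,w'\}}$ has coefficient $X_wX_{w'}$ at both ends. The download is at most $8/\sqrt2<5.66$ bits, against $5.75$ for [4].

We prove a more general statement, which Section IV also needs.

### A. Preliminaries

In this section and the next, a query to $w$ is a vector $q\in\mathbb F_2^{E_w}$. The server returns $\sum_eq(e)W_e$, or nothing if $q=\overline0$.

Fix $\theta=\{u,v\}$. The *level* of a vertex is its distance from the set $\{u,v\}$, which may be infinite. Suppose the girth is at least $2t+4$ for an integer $t\ge0$. Then:

- **(P1)** Each vertex of level $j\in\{1,\dots,t+1\}$ has exactly one neighbour of level $j-1$, called its *parent*.
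- **(P2)** No edge other than $\theta$ joins two vertices of the same level $j\le t$.

To see this, join the two roots of a breadth-first forest from $\{u,v\}$ by $\theta$. A violation of (P1) or (P2) would give an edge outside this tree that closes a cycle of length at most $2t+3$.

For $w$ of level $1,\dots,t+1$, let $e_w$ be the edge to its parent. Put $e_u=e_v=\theta$.

**Lemma 1.** *Let the girth be at least $2t+4$, and let $0<\epsilon<1$. Let $T$ be a random set of level-$t$ vertices with $P(w\in T)=\epsilon^2$ for each such vertex. These events may be arbitrarily dependent. Then there are random vectors $r_w\in\mathbb F_2^{E_w}$ such that*

$$\sum_{w\in V}r_w=\sum_{w\in T}\mathbf 1_{e_w}.\tag{1}$$

*Moreover, $r_w=\overline0$ at levels below $t$, and $r_w$ has law $(1-\epsilon)B_0+\epsilon B_\epsilon$ at every other vertex.*

### B. Query generation

Assign bits $X_w$ as follows, using fresh independent randomness.

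1. Below level $t$, put $X_w=0$.
2. At level $t$, put $X_w=1$ if $w\in T$. Otherwise put $X_w=1$ with probability $\epsilon/(1+\epsilon)$.
3. Above level $t$, let $X_w$ be Bernoulli($\epsilon$).

Set $r_w(\{w,w'\})=X_wX_{w'}$, with one exception: if $w$ has level $t$, set $r_w(e_w)=\mathbb I(w\in T)$.

### C. Verifying correctness

An edge that is not $e_w$ for any level-$t$ vertex $w$ has equal coefficients at its two ends. Now let $w$ have level $t$. If $t\ge1$, the edge $e_w$ has coefficient $0$ at the parent and $\mathbb I(w\in T)$ at $w$. If $t=0$, the two coefficients of $\theta$ are $\mathbb I(u\in T)$ and $\mathbb I(v\in T)$. This proves (1).

### D. Distribution of the queries

Clearly $r_w=\overline0$ whenever $X_w=0$.

Let $w$ have level $t$. Then $P(X_w=1)=\epsilon^2+(1-\epsilon^2)\frac{\epsilon}{1+\epsilon}=\epsilon$, and $P(w\in T\mid X_w=1)=\epsilon$. By (P1) and (P2), all edges at $w$ other than $e_w$ lead to level $t+1$, where the bits are fresh. So $r_w$ has law $B_\epsilon$ given $X_w=1$.

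A vertex $w$ of level above $t$ has at most one neighbour of level $t$, and none of lower level. Its own bit and the bits of its neighbours are therefore independent Bernoulli($\epsilon$). This gives the same law and proves Lemma 1. ∎

### E. Privacy and rate

For Theorem 1, take $t=0$ and $\epsilon=1/\sqrt2$. Let $T$ be $\{u\}$ or $\{v\}$ with equal probability, and send $Q_w=r_w$. By (1), the answers sum to $W_\theta$. The law of $Q_w$ does not depend on $\theta$, and each server answers with probability at most $1/\sqrt2$. ∎

## IV. A PIR Scheme for Graphs of Large Girth with $L=1$

**Theorem 2.** *There is an absolute constant $c$ with the following property. For every $g\ge2$, every graph of girth at least $g$ has a PIR scheme with $L=1$, answers of at most one bit, and download at most*

$$\frac N2\left(1+\frac1g+c\,\frac{\sqrt{\ln g}}{g^{3/2}}\right).$$

Together with Theorem 3(a) below, this gives the following.

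**Corollary 1.** *If $G$ is vertex-transitive with finite girth $g$, then $D(G)$ and $D_1(G)$ both equal $\frac N2\big(1+\frac1g+O(g^{-3/2}\sqrt{\ln g})\big)$. The implied constant is absolute.*

*Remark (Comparison with prior work).* A cycle of length $g$ needs download exactly $\frac12(1+\frac1g)$ per server [9]. Up to the error term, no graph of girth $g$ needs more, however many files each server stores.

Here is the idea. On a tree, the client can pick one side of $\theta$ at random and ask each server on that side for the sum of all its files. This is the principle behind the path scheme of [8]. On a graph with cycles, the two sides meet far from $\theta$ and must agree there.

The client therefore starts with opposite bits at the two ends of $\theta$, and steers both sides slowly toward a common random bit $\Phi$. It converts ones to zeros when $\Phi=0$, and zeros to ones when $\Phi=1$. The same query distribution serves both conversions, which is what gives the sharp constant. Lemma 1 then removes the few remaining disagreements.

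### A. Dummy queries

It is enough to dominate the laws of the queries, rather than make them equal.

**Lemma 2.** *For each $w$, let $\mu_w$ be a measure on $\mathbb F_2^{E_w}$ that has total mass at most $\gamma$ and does not depend on $\theta$. Suppose that for each $\theta$ there are random vectors $q_w\in\mathbb F_2^{E_w}$ with $\sum_wq_w=\mathbf 1_\theta$, whose laws are at most $B_0+\mu_w$. Then there is a scheme with $L=1$, answers of at most one bit, and download at most $\gamma N$.*

*Proof.* If $\gamma>1$, use the rate-$1/N$ scheme of [3]. Otherwise, send $q_w$ whenever it is nonzero. When $q_w=\overline0$, send each $a\ne\overline0$ as a dummy query with probability

$$\frac{\mu_w(a)-P(q_w=a)}{P(q_w=\overline0)},$$

and send $\overline0$ with the remaining probability. These numbers are nonnegative, and their sum is at most $1$ because $\gamma\le1$. Each $a\neq\overline0$ is now sent with probability exactly $\mu_w(a)$, whatever $\theta$ is. The client adds the answers to the queries that are not dummies. ∎

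### B. Parameters

Choose integers $k,s\ge1$ and a real number $\eta$ with $\frac1{2k}<\eta\le\frac12$. Put $t=k+s$, and assume that the girth is at least $2t+4$. Define

$$\rho=1-\eta,\qquad\lambda=\frac1{4k},\qquad m=\frac\lambda\eta,\qquad\pi=\frac12-m>0.$$

Define two positive decreasing sequences by $x_0=\frac{1-\pi}2=\frac14+\frac m2$, $\;y_0=\frac\pi2=\frac14-\frac m2$, and

$$x_{j+1}=x_j-\eta\min(x_j,m),\qquad y_{j+1}=y_j-\rho\min(y_j,\lambda/\rho).\tag{2}$$

**Claim 1.** *We have $x_j-m\le y_j$ for all $j$. Also $x_t\le\rho^sx_0$ and $y_t\le\rho^sy_0$.*

*Proof.* The first inequality is trivial if $x_j\le m$. If $x_j>m$, then every earlier step decreased $x$ by exactly $\lambda$. No step decreases $y$ by more than $\lambda$, and $x_0-m=y_0$, so the inequality follows.

If $x_k>m$, then $x_k=x_0-k\lambda=m/2$, a contradiction. If $y_k>\lambda/\rho$, then $y_k=y_0-k\lambda<0$, again a contradiction. Hence for $j\ge k$ we have $x_{j+1}=\rho x_j$ and $y_{j+1}=\eta y_j\le\rho y_j$. ∎

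### C. Query generation

*Step 1: Initial bits.* Draw $\Phi\in\{0,1\}$ with $P(\Phi=1)=\pi$. Independently, draw $(b_u,b_v)$ uniformly from $\{(0,1),(1,0)\}$.

*Step 2: Steering.* Process the levels $j=0,\dots,t-1$ in order. A vertex $w$ of level $j$ does one of two things. It *copies*, giving the bit $b_w$ to all its children, or it *resamples*, giving them fresh independent Bernoulli($\rho$) bits. Using a fresh coin, it resamples with probability

$$\begin{cases}0&\text{if }b_w=\Phi,\\ \min(x_j,m)/x_j&\text{if }(b_w,\Phi)=(1,0),\\ \min(y_j,\lambda/\rho)/y_j&\text{if }(b_w,\Phi)=(0,1).\end{cases}$$

By (2) and induction, every vertex $w$ of level $j\le t$ satisfies

$$P(b_w=1,\Phi=0)=x_j,\qquad P(b_w=0,\Phi=1)=y_j.\tag{3}$$

For $w$ of level below $t$, define $p_w\in\mathbb F_2^{E_w}$ by $p_w(e_w)=b_w$ and $p_w(e_{w'})=b_{w'}$ for each child $w'$. By (P1) and (P2), this specifies every entry. For all other vertices put $p_w=\Phi\cdot\overline1$.

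*Step 3: Correction.* Let $T$ be the set of level-$t$ vertices with $b_w\ne\Phi$. By (3), each level-$t$ vertex has $P(w\in T\mid\Phi=\phi)=\epsilon_\phi^2$, where

$$\epsilon_0^2=\frac{x_t}{1-\pi},\qquad\epsilon_1^2=\frac{y_t}{\pi}.$$

Conditionally on $\Phi=\phi$, apply Lemma 1 to $T$ with $\epsilon=\epsilon_\phi$. This gives vectors $r_w$. Put $q_w=p_w+r_w$.

### D. Verifying correctness

Consider $\sum_wp_w$. The coefficient of $\theta$ is $b_u+b_v=1$. For $w$ of level $t$, the coefficient of $e_w$ is $b_w+\Phi$. Every other edge has equal coefficients at its two ends. Thus

$$\sum_wp_w=\mathbf 1_\theta+\sum_{w\in T}\mathbf 1_{e_w},$$

and (1) gives $\sum_wq_w=\mathbf 1_\theta$.

### E. Verifying privacy

We check the hypothesis of Lemma 2 for the measure

$$\mu_w=\pi B_1+\frac m\rho B_\rho+(1-\pi)\epsilon_0B_{\epsilon_0}+\pi\epsilon_1B_{1-\epsilon_1}.\tag{4}$$

Its parameters depend only on $k$, $s$ and $\eta$.

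First let $w$ have level $j<t$, so that $q_w=p_w$. There are three cases.

1. If $w$ copies the bit $0$, then $q_w=\overline0$.
2. If $w$ copies the bit $1$, then $q_w=\overline1$. By (3), this has probability $(\pi-y_j)+\max(x_j-m,0)$. By Claim 1, that is at most $\pi$.
3. The vertex resamples with $b_w=1$ with probability at most $m=\frac m\rho\cdot\rho$. It resamples with $b_w=0$ with probability at most $\frac\lambda\rho=\frac m\rho\cdot(1-\rho)$. In both events the other entries of $q_w$ are independent Bernoulli($\rho$). So resampling contributes at most $\frac m\rho B_\rho$ to the law of $q_w$.

Now let $w$ have level at least $t$. By Lemma 1, the law of $q_w=\Phi\cdot\overline1+r_w$ is

$$(1-\pi)\big[(1-\epsilon_0)B_0+\epsilon_0B_{\epsilon_0}\big]+\pi\big[(1-\epsilon_1)B_1+\epsilon_1B_{1-\epsilon_1}\big].$$

At every vertex the law is therefore at most $B_0+\mu_w$. Lemma 2 yields a correct and private scheme.

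### F. Rate and choice of parameters

Claim 1 gives $\epsilon_0,\epsilon_1\le\rho^{s/2}$. Also $\pi+m/\rho=\frac12+\lambda/\rho$. The mass of (4), and hence the download per server, is at most

$$\frac12+\frac1{4k(1-\eta)}+(1-\eta)^{s/2}.\tag{5}$$

For large $g$, take

$$\eta=\sqrt{\frac{\ln g}g},\qquad s=\big\lceil3\sqrt{g\ln g}\,\big\rceil,\qquad k=\lfloor g/2\rfloor-2-s.$$

These satisfy the constraints of Subsection IV-B. The second term of (5) is $\frac1{2g}(1+O(\eta))$. The third is at most $e^{-\eta s/2}\le g^{-3/2}$. For bounded $g$, use the rate-$1/N$ scheme and enlarge $c$. This proves Theorem 2. ∎

## V. Converse Bounds at Every Subpacketization

**Theorem 3.**

*(a) If $G$ is vertex-transitive with finite girth $g$, then $D(G)\ge\frac N2\big(1+\frac1g\big)$.*

*(b) If $G$ is $d$-regular with $d\ge2$, then $D(G)\ge\frac N2+\frac{\tau^*(G)}6$.*

*(c) If $G$ is $d$-regular with $d\ge3$, then $D(G)\ge\frac N2\big(1+\frac1{3\lceil\log_{d-1}N\rceil+3}\big)$.*

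*Remark (Comparison with prior work).* Each part strictly improves the bound $D(G)\ge N/2$ of [6]. The local inequalities in Lemma 3 are essentially known from [6], [8], [9], and we prove them for completeness. Our contribution here is to combine them over the whole graph.

### A. Local inequalities

Fix any scheme, and put $h_w=H(A_w\mid Q_w)/L$.

**Lemma 3.**

*(i) For every edge $\{a,b\}$, $\;h_a+h_b\ge1$.*

*(ii) For every path $a,b,c$, $\;h_a+h_b+2h_c\ge2$.*

*(iii) For every cycle $C$ of length $\ell$, $\;\sum_{w\in C}h_w\ge(\ell+1)/2$.*

*Proof.* The files are independent of $(\theta,Q_V)$, and the law of $Q_w$ does not depend on $\theta$. Hence

$$H(A_w\mid W_J,Q_V,\theta=f)=H(A_w\mid W_J,Q_w)$$

for all $f\in E$ and $J\subseteq E$. Define $h(w,e)=H(A_w\mid W_{E\setminus\{e\}},Q_w)/L$, which is at most $h_w$.

When $e=\{a,b\}$ is desired and all other files are known, $W_e$ is determined by the queries, $A_a$ and $A_b$. So

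$$h(a,e)+h(b,e)\ge1,\tag{6}$$

which gives (i).

Next take a path $w_1,\dots,w_\ell$ with edges $e_i=\{w_i,w_{i+1}\}$, and an edge $f$ not on the path. Let $U$ consist of the vertices of the path and the ends of $f$. Condition throughout on $\theta=f$. Let $Z$ consist of $Q_V$ and all files except those indexed by $f,e_1,\dots,e_{\ell-1}$.

Answers from outside $U$ are functions of $Z$, so correctness gives

$$\begin{aligned}L\sum_{w\in U}h_w&\ge H(A_U\mid Z)=L+H(A_U\mid W_f,Z)\\&\ge L+\sum_{i=1}^{\ell-1}H(A_{w_i}\mid W_{e_1},\dots,W_{e_{i-1}},W_f,Z)\\&=L+L\sum_{i=1}^{\ell-1}h(w_i,e_i).\end{aligned}\tag{7}$$

The second line uses the chain rule, since the conditioning in its $i$-th term determines $A_{w_1},\dots,A_{w_{i-1}}$. The last line holds because $W_{e_i}$ is the only file at $w_i$ that is not conditioned on.

For (ii), use the path $b,c$ and $f=\{a,b\}$. Then (7) and (6) give $h_a+h_b+h_c\ge2-h_c$.

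For (iii), let $f$ be an edge of $C$, and apply (7) to the path $C-f$ in both directions. Adding the two inequalities and using (6) gives $2\sum_{w\in C}h_w\ge2+(\ell-1)$. ∎

### B. Proof of Theorem 3

(a) Average (iii) over the images of a shortest cycle under all automorphisms. This gives $\frac gN\sum_wh_w\ge\frac{g+1}2$.

(b) Put $z_w=h_w-\frac12$ and $z_w^+=\max(z_w,0)$. For a path $a,b,c$, let $\Sigma=z_a+z_b+z_c$. By (ii) in both directions, and by (i) on both edges, $\Sigma\ge-z_w$ for each $w\in\{a,b,c\}$. Summing these three inequalities gives $\Sigma\ge0$. By (i), at most two of the three values are negative. Therefore

$$z_a^++z_b^++z_c^+\le3\Sigma.$$

Sum this over all ordered paths $(a,b,c)$. Each vertex occurs $d(d-1)$ times in each position, so $\sum_wz_w^+\le3\sum_wz_w$. By (iii), the weights $2z_w^+$ give every cycle weight at least $1$. Hence $\tau^*(G)\le6\sum_wz_w$.

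(c) Give each edge $e=\{a,b\}$ the weight $\zeta_e=h_a+h_b-1$, and let $\bar\zeta$ be the average edge weight. By (i), (iii) and regularity,

$$\zeta_e\ge0,\qquad\sum_{e\in C}\zeta_e\ge1\ \text{ for every cycle }C,\qquad\sum_wh_w=\frac N2(1+\bar\zeta).\tag{8}$$

We count non-backtracking walks, as in proofs of the Moore bound [16]. Let $k=\lceil\log_{d-1}N\rceil+1$. There are $Nd(d-1)^{k-1}\ge3N^2$ such walks with $k$ edges, and their average weight is $k\bar\zeta$.

The union of two distinct such walks with the same first and last vertices contains a cycle. So at most $N^2$ of the walks have weight below $\frac12$. It follows that $k\bar\zeta\ge\frac23\cdot\frac12$. ∎

## VI. Which Regular Graphs Approach Rate $2/N$

We now allow short cycles.

**Theorem 4.** *Every graph $G$ of maximum degree $\Delta$ satisfies*

$$D_1(G)\le\frac N2+2\Delta\,\tau^*(G)\qquad\text{and}\qquad D_1(G)\le\frac N2+c'N^{2/3}\nu_{\rm c}(G)^{1/3},$$

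*where $c'$ is an absolute constant.*

Since $\nu_{\rm c}\le\tau^*$, Theorems 3(b) and 4 give a characterization.

**Corollary 2.** *Consider a sequence of regular graphs with $N\to\infty$, whose degrees are at least two and may grow with $N$. The following are equivalent.*

1. *$\mathsf C(G)=(2-o(1))/N$.*
2. *Rate $(2-o(1))/N$ is achievable with $L=1$.*
3. *$\nu_{\rm c}(G)=o(N)$.*

*Moreover, every $d$-regular graph with $d\ge2$ satisfies $\frac16\tau^*(G)\le D(G)-\frac N2\le2d\,\tau^*(G)$.*

For almost all regular graphs of fixed degree, we obtain the sharp constant. The proof is in the Appendix.

**Theorem 5.** *Fix $d\ge3$, and let $G$ be a uniformly random $d$-regular graph on $N$ vertices, with $dN$ even. With probability tending to $1$, both $D(G)$ and $D_1(G)$ equal*

$$\frac N2\left(1+\frac{1+o(1)}{\log_{d-1}N}\right).$$

By Theorem 3(c), no $d$-regular graph improves on this excess over $N/2$ by more than a constant factor.

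*Remark (Comparison with prior work).* In the general-graph scheme of [4], a server with $k_w$ neighbours in earlier independent sets is silent with probability at most $2^{-k_w}$. The vertices with $k_w\le j$ can be greedily coloured with $j+1$ colours, so there are at most $(j+1)\alpha(G)$ of them. The expected number of silent servers is thus at most

$$\sum_{j\ge0}2^{-j-1}(j+1)\alpha(G)=2\alpha(G).$$

A random $d$-regular graph has $\alpha(G)\le2N\ln d/d$ with high probability [15]. On these graphs, Theorem 5 improves the rate of that scheme by a factor tending to $2$, as $N$ and then $d$ grow. No larger factor is possible on a regular graph.

The rest of this section proves Theorem 4.

### A. A scheme with three queries per server

We use a ball of random radius, a standard device for rounding fractional cuts (see [17]). Let $\omega_w$ be weights attaining $\tau^*(G)$, and let $\theta=\{u,v\}$. For $a\in\{u,v\}$, let $\delta_a(w)$ be the least weight of a path from $a$ to $w$ in $G-\theta$, counting both ends. It is infinite if there is no such path.

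Every $u$–$v$ path in $G-\theta$ closes a cycle with $\theta$, so it has weight at least $1$. Hence no vertex has both $\delta_u(w)<\frac12$ and $\delta_v(w)<\frac12$.

*Queries.* Choose $a\in\{u,v\}$ and $\xi\in[0,\frac12)$ uniformly and independently. Put

$$S=\{w:\delta_a(w)\le\xi\},\qquad S'=\{w:\xi<\delta_a(w)\le\xi+\omega_w\}.$$

Request the sum of all its files from each server in $S$. Request every file separately from each server in $S'$.

*Correctness.* If $a\notin S$, then $a\in S'$ and it returns $W_\theta$. Otherwise the answers from $S$ add up to the sum of the files on the edges leaving $S$. One of these edges is $\theta$. Each of the others ends in $S'$, so its file is known.

*Privacy and rate.* We have $P(w\in S)\le\frac12$ and $P(w\in S')\le2\omega_w$. The three requests "nothing", "sum" and "every file" are increasingly informative. By upgrading requests at random, the client can make the probability of "every file" exactly $\min(1,2\omega_w)$, and that of a non-null request exactly $\min(1,\frac12+2\omega_w)$.

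This law does not depend on $\theta$. Server $w$ returns at most $\frac12+2\Delta\omega_w$ bits on average, which proves the first bound.

### B. Removing the short cycles

If $\nu_{\rm c}=0$, then $\tau^*=0$ and the first bound suffices. Otherwise put $k=\lceil(N/\nu_{\rm c})^{1/3}\rceil\ge2$. Let $U$ be the vertex set of a maximal family of vertex-disjoint cycles of length at most $k$. Then $|U|\le k\nu_{\rm c}$, and $G-U$ has girth greater than $k$.

The client runs two schemes with independent randomness. The first is that of Theorem 2 on $G-U$, with a fixed target edge if $\theta$ is not in $G-U$. It is omitted if $G-U$ has no edges. Its download is at most $N/2+O(N/k)$.

The second handles the edges that meet $U$. It is a version of the star scheme of [4] with many hubs.

*Queries.* Orient each such edge toward an endpoint in $U$. Draw independent uniform colours $\chi^*$ and $\chi_w$, $w\in V$, from $\mathbb Z_k$. Label each oriented edge with the colour of its tail. If $\theta$ is an oriented edge $u\to v$, change its label to $\chi^*+\mathbb I(\chi_u=\chi^*)$.

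Each server $w$ is told whether $\chi_w=\chi^*$. If so, it returns the sum of the files on its outgoing edges. Each server in $U$ is also told the labels of its incoming edges. For each of the $k$ labels, it returns the sum of the files on the incoming edges with that label.

*Correctness.* Suppose $\theta$ is oriented. Add the outgoing sums and the incoming sums with label $\chi^*$. The file $W_\theta$ appears exactly once, and every other file appears zero times or twice.

*Privacy.* The change of label affects only the query to $v$. The variables $\chi^*$, $\chi_u-\chi^*$, $\chi_v-\chi^*$ and $\chi_w$ for $w\ne u,v$ are independent and uniform. So the new label is uniform and independent of the rest of that query, as the old label was.

*Rate.* The second scheme downloads at most $N/k+k|U|$ bits on average. The total is at most

$$\frac N2+O\!\left(\frac Nk+k^2\nu_{\rm c}\right)=\frac N2+O\big(N^{2/3}\nu_{\rm c}^{1/3}\big).$$

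This proves Theorem 4. ∎

## VII. Discussion

Null queries with $L=1$ reach capacity to second order on vertex-transitive graphs of growing girth, and on random regular graphs of fixed degree at least three. This confirms an asymptotic form of the suggestion in [4]. Our results do not give the exact capacity of these graphs, and Theorem 2 improves on Theorem 1 only once the girth is fairly large.

Three questions remain. The first is the capacity of $K_{N/2,N/2}$, which now lies between $\sqrt2/N$ and about $1.5415/N$. The second is whether a term of order $g^{-3/2}$ is necessary in Theorem 2 at large degree. The third is whether regular graphs satisfy $D(G)-N/2=O(\tau^*(G))$ with a constant independent of the degree.

## Appendix: Proof of Theorem 5 for Random Regular Graphs

We use the pairing model [14]. Each vertex has $d$ *points*, and the $n=dN$ points are matched uniformly at random. For fixed $d$, the resulting multigraph is simple with probability bounded away from zero. Conditioned on being simple, it is a uniform $d$-regular graph. So it suffices to establish high-probability properties in this model.

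Put

$$\Lambda=\log_{d-1}N,\qquad g=\lfloor\Lambda-\sqrt\Lambda\rfloor,\qquad\ell=\lceil\Lambda+\sqrt\Lambda\rceil.$$

Given at most $\ell$ pairs of the matching, any $j\le\ell$ disjoint pairs of the remaining points are all present with probability $(1+O(\ell^2/N))n^{-j}$.

*Achievability.* There are at most $(n(d-1))^j$ possible cycles of length $j$. The expected number of cycles shorter than $g$ is therefore $O((d-1)^g)=o(N/\Lambda)$. By Markov's inequality, with high probability there are $o(N/\Lambda)$ of them.

Remove one edge from each such cycle, and always download the corresponding files directly. Run the scheme of Theorem 2 on the remaining graph, with a fixed target if $\theta$ was removed. The total download is at most $\frac N2\big(1+\frac{1+o(1)}\Lambda\big)$.

*Converse.* We show that the cycles of length $\ell$ cover the edges almost uniformly. For a point $a$, let $Y_a$ be the number of $\ell$-cycles that use $a$. The number of possible such cycles is $(d-1)\prod_{i=1}^{\ell-1}\big[(N-i)d(d-1)\big]$. Hence

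$$M:=\mathbb E\,Y_a=(1+O(\ell^2/N))\frac{(d-1)^\ell}n=\Theta\big((d-1)^{\sqrt\Lambda}\big).$$

In particular, $M/\ell^2\to\infty$ and $M\ell^6/N\to0$.

**Claim 2.** *For large $N$, $\operatorname{Var}Y_a\le2M$.*

*Proof.* Condition on the presence of a given $\ell$-cycle $C$ through $a$. Any other $\ell$-cycle $C'$ through $a$ shares the pair containing $a$ with $C$. Cut $C'$ at the vertices of $C$. The pieces are edges of $C$ and $j\ge1$ *ears*. An ear is a path whose ends lie on $C$ and whose edges and interior vertices do not.

Suppose $j=1$. The rest of $C'$ is an arc of $C$, which extends the pair containing $a$ by $i$ edges in one direction and $i'$ in the other. The ear has $s=\ell-1-i-i'$ edges, and can be chosen in at most $(d-2)^2(n(d-1))^{s-1}$ ways. The conditional expected number of such cycles is at most

$$(1+O(\ell^2/N))\frac{(d-2)^2}n\sum_{i,i'\ge0}(d-1)^{\ell-2-i-i'}=(1+O(\ell^2/N))\frac{(d-1)^\ell}n=M+o(1).$$

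Suppose $j\ge2$. Traverse $C'$ starting from $a$. For each ear in turn, record its first and last points, its length, and which arc of $C$ leads to the next ear. There are at most $(2d^2\ell^3)^j$ such records.

If the ears have $s\le\ell$ edges in total, their interiors can be chosen in at most $(n(d-1))^{s-j}$ ways. Each choice is present with conditional probability at most $2n^{-s}$. The total contribution is at most

$$2(d-1)^\ell\sum_{j\ge2}\left(\frac{2d^2\ell^3}n\right)^j=O(M\ell^6/N)=o(1).$$

Counting $C$ itself, we get $\mathbb E[Y_a\mid C\text{ present}]\le M+2$. Summing over $C$ gives $\mathbb E\,Y_a^2\le M(M+2)$. ∎

Call a point *heavy* if $Y_a>M+M^{3/4}$. A heavy point satisfies $Y_a\le2(Y_a-M)^2/\sqrt M$. By Claim 2, the variable

$$Z=\sum_a|Y_a-M|+\sum_{a\text{ heavy}}Y_a$$

has $\mathbb E\,Z\le6n\sqrt M=o(nM/\ell)$.

Let $\mathcal F$ be the family of $\ell$-cycles that use no heavy point. Each $\ell$-cycle uses $2\ell$ points. So Markov's inequality gives, with high probability,

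$$|\mathcal F|\ge\frac{nM}{2\ell}-Z=(1-o(1))\frac{nM}{2\ell}.$$

Every edge lies in at most $M+M^{3/4}$ members of $\mathcal F$.

Now take any PIR scheme on such a graph, and sum the cycle inequality in (8) over $\mathcal F$. The weights $\zeta_e$ are nonnegative and there are $n/2$ edges, so

$$(M+M^{3/4})\cdot\frac n2\,\bar\zeta\ge|\mathcal F|.$$

Thus $\bar\zeta\ge(1-o(1))/\ell=(1-o(1))/\Lambda$. The last identity in (8) gives the required lower bound on $D(G)$. ∎
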